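# FINITE SEPARATION OF RADIANT SETS AND THE CONVEXITY EXPONENT OF A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A continuous superlinear function separates a closed radiant set from any single outside point. We ask when a Boolean combination of finitely many convex sets can separate a radiant subset of the unit ball from all points at distance greater than $\varepsilon$. In an infinite dimensional real Banach space this is possible for all such sets and all $\varepsilon>0$ if and only if the space is superreflexive. The number of convex sets needed in the worst case is then $\varepsilon^{-q+o(1)}$, where $q$ is the infimum of the power types of equivalent uniformly convex norms. The order is exactly $\varepsilon^{-q}$ when this infimum is attained. Superreflexivity also characterizes the spaces in which every Lipschitz radiant function on the ball is a uniform limit of linear combinations of bounded quasiconvex functions. The total oscillation needed for accuracy $\varepsilon$ is $\varepsilon^{1-q+o(1)}$ in the worst case. The main step shows that $q$ governs the height of trees with arbitrarily large branching number.

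**Key words:** *radiant sets, nonlinear separation, quasiconvex functions, superreflexivity, martingale cotype, Ramsey theory*

**Mathematics Subject Classification:** *26B25, 46B03, 46B20, 52A30*

---

## 1 Introduction

Radiant sets, those which are star-shaped about the origin, can be described by convex objects. Shveidel [15] separated a closed radiant subset of $\mathbb R^n$ from an outside point by finitely many linear functions. Zaffaroni [16, 17] did the same in every normed space with one continuous superlinear function, and built on this a polarity and a conjugation for radiant functions. Recent developments can be found in [5]. The motivation in [16] was to understand which functions can be assembled from quasiconvex ones by addition.

These separation theorems use a new convex set for every point to be excluded. We study the finite version of the problem. Given a radiant subset $A$ of the unit ball $B$ and $\varepsilon>0$, we look for a set $W$ with
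$$A\subseteq W\subseteq A+\varepsilon B$$
which is built from finitely many convex sets. In infinite dimensions it is not enough to remove convex sets from the space, as one does in the bipolar theorem. Indeed finitely many convex sets disjoint from $\frac12B$ all miss a common subspace of finite codimension. We therefore allow arbitrary Boolean operations. The parallel question for functions is whether a Lipschitz radiant function on $B$ can be approximated uniformly by linear combinations of bounded quasiconvex functions.

We answer both questions for every infinite dimensional real Banach space. The answer is positive exactly when the space is superreflexive. In that case the worst-case number of convex sets is $\varepsilon^{-q+o(1)}$ and the worst-case total oscillation of the summands is $\varepsilon^{1-q+o(1)}$. Here $q$ is the infimum of the power types of equivalent uniformly convex norms. The upper bounds are reached with level sets of superlinear functions and with two convex radiant summands. The lower bounds assume no closedness or continuity. Our results on functions concern approximation with coefficients of both signs; we do not characterize the exact sums considered in [16].

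The closest earlier result is due to Cepedello Boiso [3]. A Banach space is superreflexive if and only if every Lipschitz function is a limit, uniformly on bounded sets, of differences of convex functions which are bounded on bounded sets (see also Raja [14]). Our upper bounds follow from his convex envelope construction, and we claim no novelty for that method. His theorem also gives the qualitative statement for *uniformly continuous* quasiconvex summands, through the distances to their level sets.

The new results are the lower bounds. The obstruction in [3] is a dyadic tree, along which convex functions increase on average. Quasiconvex functions need not do so, and two convex sets can tell apart the even and odd levels of a dyadic tree of any height (Example 3.1). We use instead trees with a very large branching number, together with the product Ramsey theorem. The main work is to show that large branching costs nothing in the exponent of the height. This does not follow by locating copies of $\ell_q^n$, since $q$ can exceed the Rademacher cotype index [13, Chapter 12]. Ostrovskii and Randrianantoanina [11] obtained a qualitative passage from binary to multiple branching for diamond graphs in non-superreflexive spaces. We know of no earlier quantitative result for superreflexive spaces. Our proof combines a comparison of scales in the spirit of Pisier [12] with a subspace game of the kind used in asymptotic Banach space theory [6, 10].

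The paper is organized as follows. Section 2 states the main theorem and proves the upper bounds. Section 3 introduces triangular systems and shows that they obstruct separation. Section 4 determines their height and completes the proof. Section 5 gives an application to renormings of ultrapowers.

## 2 Finite Separation for Radiant Sets

Throughout, $X$ is an infinite dimensional real Banach space with dual $X'$, and $B$, $B'$ are the closed unit balls. A set $A$ is *radiant* if $tA\subseteq A$ for all $t\in[0,1]$. A function $f$ on $B$ or on $X$ is *radiant* if $f(tx)\le f(x)$ for all $t\in[0,1]$. The distance from a nonempty radiant set is a 1-Lipschitz radiant function. We write $[f<k]=\{x:f(x)<k\}$ and $\operatorname{osc}f=\sup_Bf-\inf_Bf$. The letters $c,C$ denote positive constants which may depend on $X$ and on the exponents involved.

### 2.1 The Main Theorem

**Definition 2.1.** *A number $p\ge2$ is admissible if $X$ has an equivalent norm whose modulus of convexity is at least $ct^p$. The convexity exponent $q=q(X)\in[2,+\infty]$ is the infimum of the admissible numbers.*

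Every $p>q$ is admissible. By the theorems of Enflo [4] and Pisier [12], $q<+\infty$ if and only if $X$ is superreflexive. By [1, Proposition 7], $p$ is admissible if and only if the $p$-th power $U$ of some equivalent norm satisfies
$$\tfrac12\big(U(x+d)+U(x-d)\big)\ge U(x)+\|d\|^p\qquad\forall x,d\in X.\tag{1}$$
When such a $U$ is given we put $K=\sup_BU$. A closed hyperplane $Y\subset X$ has the same admissible numbers as $X$, since $X$ is isomorphic to the $\ell_p$-sum of $Y$ and $\mathbb R$.

**Definition 2.2.** *Let $\varepsilon>0$.*

*a) $N(\varepsilon)$ is the least $N$ such that, for every radiant $A\subseteq B$, some Boolean combination $W$ of $N$ convex subsets of $X$ satisfies $A\subseteq W\subseteq A+\varepsilon B$.*

*b) $V(\varepsilon)$ is the infimum of the numbers $V$ such that every 1-Lipschitz radiant function on $B$ is uniformly within $\varepsilon$ of a finite sum $\sum_ic_if_i$, where $c_i\in\mathbb R$, the $f_i$ are bounded and quasiconvex on $B$, and $\sum_i|c_i|\operatorname{osc}f_i\le V$.*

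*Either quantity is $+\infty$ if no such number exists.*

**Theorem 2.3.** *Let $X$ be an infinite dimensional real Banach space.*

*a) If $X$ is not superreflexive, there is a closed radiant set $A\subseteq B$ with the following properties, where $\varepsilon_0=1/2000$. No Boolean combination of finitely many convex sets lies between $A$ and $A+\varepsilon_0B$. No finite linear combination of bounded quasiconvex functions is uniformly within $\varepsilon_0$ of $\operatorname{dist}(\cdot,A)$ on $B$.*

*b) If $X$ is superreflexive and $q=q(X)$, then*
$$N(\varepsilon)=\varepsilon^{-q+o(1)},\qquad V(\varepsilon)=\varepsilon^{1-q+o(1)}\qquad(\varepsilon\to0).$$
*If $q$ itself is admissible, then $\varepsilon^qN(\varepsilon)$ and $\varepsilon^{q-1}V(\varepsilon)$ stay between two positive constants for small $\varepsilon$.*

For instance $N(\varepsilon)$ has exact order $\varepsilon^{-2}$ in Hilbert space, and $\varepsilon^{-\max(2,r)}$ in $\ell_r$ and $L_r[0,1]$ for $1<r<\infty$. It is infinite for small $\varepsilon$ in $c_0$, in $\ell_1$, and in the reflexive space $(\sum_n\ell_1^n)_{\ell_2}$.

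### 2.2 Separation in Superreflexive Spaces

**Proposition 2.4.** *Let $p$ be admissible and $0<\varepsilon\le1$. Then $V(\varepsilon)\le C\varepsilon^{1-p}$ and $N(\varepsilon)\le C\varepsilon^{-p}$. The approximating function can be taken to be a difference of two convex radiant functions. The convex sets can be taken of the form $[\pi>-1]$, with $\pi$ continuous and superlinear.*

**Proof:** We follow [3]. Let $f$ be 1-Lipschitz and radiant on $Z$, where $Z=B$ or $Z=X$. Put $\lambda=(2/\varepsilon)^{p-1}$ and $g_2=\lambda U$. Let $g_1$ be the greatest convex minorant of $f+g_2$ on $Z$.

If $\ell$ is a subgradient of $U$ at $x$, then (1) applied at the midpoint of $x$ and $y$ gives
$$U(y)\ge U(x)+\ell(y-x)+2^{1-p}\|y-x\|^p.$$
Since $\varepsilon^{1-p}r^p-r\ge-\varepsilon$ for all $r\ge0$, we obtain
$$(f+g_2)(y)\ge(f+g_2)(x)+\lambda\ell(y-x)-\varepsilon\qquad\forall x,y\in Z.$$
The right hand side is affine in $y$, and therefore
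$$f-\varepsilon\le g_1-g_2\le f.\tag{2}$$
Both $g_1$ and $g_2$ are convex and minimal at the origin, hence radiant. Moreover $\operatorname{osc}g_1+\operatorname{osc}g_2\le1+2\lambda K$. This proves the bound on $V$.

Now let $A\subseteq B$ be nonempty and radiant. Apply the construction to $Z=X$ and $f=\operatorname{dist}(\cdot,A)$, with $\delta=\varepsilon/2$ in place of $\varepsilon$. Put $I=\lfloor\lambda K/\delta\rfloor\le C\varepsilon^{-p}$ and
$$W=[g_1<\delta]\ \cup\ \bigcup_{i=1}^I\big([g_1<(i+1)\delta]\setminus[g_2<i\delta]\big).$$
If $x\in A$, then $g_1(x)\le g_2(x)\le\lambda K$, and the choice $i=\lfloor g_2(x)/\delta\rfloor$ shows that $x\in W$. If $x\in W$, then $g_1(x)-g_2(x)<\delta$, so $f(x)<\varepsilon$ by (2).

The convex functions $g_1,g_2$ are locally bounded, hence continuous, and they vanish at the origin. Each of the $2I+1$ sets used is thus an open convex neighbourhood of the origin. It equals $[\pi>-1]$, where $-\pi$ is its Minkowski gauge. □

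## 3 Triangular Systems

We first explain why dyadic trees cannot give the lower bounds.

**Example 3.1.** Take a finite dyadic tree in $X$ whose leaves are linearly independent and whose other nodes are the midpoints of their two children. Let $C_1$ be the convex hull of the left children at even depth, and $C_2$ that of the right children at even depth. If a node $v$ of odd depth were in $C_1$, it would be a convex combination of proper descendants of $v$ which are left children. None of these involves the rightmost leaf below $v$, which is a contradiction. By symmetry $v\notin C_2$. Thus $C_1\cup C_2$ separates the nodes of positive even depth from those of odd depth, whatever the height.

Let $[M]=\{1,\dots,M\}$ and fix $D\ge1$. We call the elements of $[M]^j$, $1\le j\le D$, *nodes of length $j$*, and order those of a given length lexicographically. The nodes of length $D$ are the *leaves*. The initial segment of length $j$ of a leaf $s$ is denoted by $s|j$.

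**Definition 3.2.** *A triangular system of height $D$ and width $M$ consists of vectors $y_s\in B$, indexed by the leaves, and functionals $\varphi_t\in B'$, indexed by the nodes, such that*
$$\varphi_t(y_s)=0\quad\text{whenever } t \text{ has length } j \text{ and } s|j<t.\tag{3}$$
*It has margin $\alpha>0$ if there are numbers $\alpha_1,\dots,\alpha_D\ge\alpha$ with*
$$\alpha_j\le\varphi_{s|j}(y_s)\le\tfrac32\alpha_j\qquad\text{for all } s \text{ and } j.\tag{4}$$
*We denote by $h(\alpha)=h_X(\alpha)$ the supremum of the heights $D$ for which systems of margin $\alpha$ exist in every width, with $h(\alpha)=0$ if there are none.*

Conditions (3) and (4) survive restriction to a product $T_1\times\dots\times T_D$ of subsets of $[M]$. In particular we may delete a coordinate, and lower the height by one, by fixing its value.

A *box* is a product $S=S_1\times\dots\times S_D$ of subsets of $[M]$ with one or two elements each. It has *level* $j\in\{0,\dots,D\}$ if its first $j$ factors are singletons and the others are pairs. The average of the $y_s$, $s\in S$, is then called a *point of level $j$*. For $j<D$, this point is the midpoint of the two points of level $j+1$ obtained by splitting $S_{j+1}$.

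**Lemma 3.3.** *In a triangular system of margin $\alpha$, points of different levels are at distance at least $\alpha/4$.*

**Proof:** Let $x$ have level $j-1$ and let $x'$ have level at least $j$. There are nodes $t_1<t_2$ of length $j$ such that $x=\frac12(m_1+m_2)$, where $m_i$ is an average of vectors $y_s$ with $s|j=t_i$. Similarly $x'$ is an average of vectors $y_s$ with $s|j$ equal to a single node $t$. By (3) and (4),
$$\tfrac12\alpha_j\le\varphi_{t_2}(x)\le\tfrac34\alpha_j.$$
If $t<t_2$, then $\varphi_{t_2}(x')=0$. If $t=t_2$, then $\varphi_{t_2}(x')\ge\alpha_j$. If $t>t_2$, then $\varphi_t(x)=0$ and $\varphi_t(x')\ge\alpha_j$. In each case $\|x-x'\|\ge\alpha_j/4$. □

We will use the product Ramsey theorem [7, Section 5.1] in the following form, obtained by applying it once for each of the $2^D$ types of boxes.

**(R)** *For all $D$, $M$, $\kappa$ there is $M'$ with this property. For every colouring of the boxes in $[M']^D$ with $\kappa$ colours, there are $M$-element sets $T_1,\dots,T_D$ such that the colour of a box $S\subseteq T_1\times\dots\times T_D$ depends only on $(|S_1|,\dots,|S_D|)$.*

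Fix $z\in X$ and $\ell\in X'$ with $\|\ell\|=1$ and $\ell(z)=\|z\|=\frac12$, and put $Y=\ker\ell$.

**Proposition 3.5.** *Let $0<\varepsilon\le1/1000$ and $h=h_Y(1000\varepsilon)\in[0,+\infty]$. There is a closed radiant set $A\subseteq B$ such that:*

*a) if a Boolean combination $W$ of $N$ convex sets satisfies $A\subseteq W\subseteq A+\varepsilon B$, then $N\ge h$;*

*b) if $F=\sum_ic_if_i$ is a finite linear combination of bounded quasiconvex functions on $B$ with $|F-\operatorname{dist}(\cdot,A)|\le\varepsilon$ on $B$, then $\sum_i|c_i|\operatorname{osc}f_i\ge2\varepsilon h$.*

**Proof:** We may assume $h\ge1$. Put $\alpha=1000\varepsilon$. For each pair of integers $(D,M)$ with $1\le D\le h$ and $M\ge2$, choose a triangular system in $Y$ of height $D$, width $M$ and margin $\alpha$. Enumerate these systems.

By Riesz's lemma there are $z_n\in Y$ with $\|z_n\|=\frac14$ and mutual distances at least $\frac15$. Move the points of the $n$-th system by the affine map $x\mapsto z+z_n+x/20$. All the points now lie in $B\cap\{\ell=\frac12\}$, and points from different systems are at distance at least $\frac1{10}$.

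Let $A_0$ be the set of all the moved points of even level, and let $A$ be the closure of $[0,1]\cdot A_0$. Take a moved point $x'$ of odd level, $x\in A_0$ and $t\in[0,1]$, and put $r=\|x'-tx\|$. Applying $\ell$ gives $r\ge(1-t)/2$. By Lemma 3.3,
$$\alpha/80\le\|x'-x\|\le r+(1-t)\le3r.$$
Hence every point of odd level is at distance at least $\alpha/240>4\varepsilon$ from $A$.

a) Fix $D\le h$. In a system of height $D$, colour each box which has a level by recording which of the $N$ convex sets contain its moved point. Give the remaining boxes one further colour. If the width is large enough, (R) yields a subsystem of width 2 in which the colour of a point depends only on its level.

If one of the convex sets contains level $j+1$ of this subsystem, it also contains level $j$. So membership in each convex set changes at most once as $j$ runs from $0$ to $D$. On the other hand the levels lie alternately inside and outside $W$, so the colour changes $D$ times. Thus $N\ge D$.

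b) Fix $D\le h$ and $\delta>0$. Colour the points by the integers $\lfloor f_i/\delta\rfloor$. There are finitely many colours, because the $f_i$ are bounded and finite in number. Choose a subsystem as above, and in it a point $x_j$ of each level $j$. By quasiconvexity, $\lfloor f_i(x_j)/\delta\rfloor$ is nondecreasing in $j$. Therefore
$$2\varepsilon D\le\sum_{j=1}^D|F(x_j)-F(x_{j-1})|\le\sum_i|c_i|\big(\operatorname{osc}f_i+(D+1)\delta\big).$$
Letting $\delta\to0$ completes the proof. □

## 4 The Height of Triangular Systems

**Theorem 4.1.** *Let $X$ be an infinite dimensional real Banach space and $q=q(X)$.*

*a) If $q=+\infty$, then $h(1/2)=+\infty$.*

*b) If $q<+\infty$ and $p$ is admissible, then for all small $\alpha>0$*
$$c\,\alpha^{-(q-1)p/(p-1)}\le h(\alpha)\le C\alpha^{-p}.$$

The cases $q=2$ and $q=+\infty$ will follow from classical theorems. The case $2<q<+\infty$ needs some preparation. The idea is that a martingale which is nearly extremal for an exponent greater than 2 cannot spend much of its length near a finite dimensional subspace. It must therefore keep leaving any such subspace that an opponent prescribes.

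### 4.1 Martingales Near Finite Dimensional Subspaces

A *dyadic martingale* is a martingale $(\xi_i)_{i=0}^n$ for the coordinate filtration $(\mathcal F_i)$ of $\{-1,1\}^n$ with uniform probability. Given $\mathcal F_{i-1}$, the difference $d\xi_i=\xi_i-\xi_{i-1}$ takes two opposite values, possibly zero. If the martingale has values in $B$, then $\|d\xi_i\|\le1$. If moreover $p$ is admissible, (1) gives
$$\mathbb E\sum_i\|d\xi_i\|^p\le K.\tag{5}$$
For $\eta>0$ define
$$\Lambda(\eta)=\sup\ \mathbb E\sum_i\big(\|d\xi_i\|-\eta\big)^+,$$
where the supremum is over all dyadic martingales in $B$, of any finite length. The function $\Lambda$ is nonincreasing. By (5) it is finite when $q<+\infty$.

The next lemma is a variant of the renorming constructions in [4, 9, 12]. We prove it in the form we need.

**Lemma 4.2.** *If $2<p<q<+\infty$, then $\eta^{p-1}\Lambda(\eta)$ is unbounded on $(0,1]$.*

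**Proof:** Suppose that it is bounded, and take $r\in(p,q)$. For $x\in B$, let $u_\eta(x)$ be the supremum defining $\Lambda(\eta)$, restricted to martingales with $\xi_0=x$. This function is even and $0\le u_\eta\le\Lambda(\eta)$. Concatenating martingales shows that, if $x\pm d\in B$,
$$u_\eta(x)\ge(\|d\|-\eta)^++\tfrac12\big(u_\eta(x+d)+u_\eta(x-d)\big).$$
The function $u=-\sum_{k\ge1}2^{-k(r-1)}u_{2^{-k}}$ is bounded and even on $B$. For $d\ne0$, the term with $\|d\|/4<2^{-k}\le\|d\|/2$ gives
$$\tfrac12\big(u(x+d)+u(x-d)\big)\ge u(x)+c\|d\|^r.$$
Being bounded and midpoint convex, $u$ is convex. It is minimal at the origin and Lipschitz on $\frac34B$.

Put $g=u-u(0)+\|\cdot\|$ and $Q=\{x\in B:g(x)\le\frac12\}$. Then $Q\subseteq\frac12B$ is a closed, convex, symmetric neighbourhood of the origin. If $x\pm d\in Q$, then $g(x)\le\frac12-c\|d\|^r$, and so $x+c'\|d\|^rB\subseteq Q$ for a fixed $c'>0$. The gauge of $Q$ is thus an equivalent norm with modulus of convexity of power type $r$. This contradicts $r<q$. □

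**Lemma 4.3.** *Let $E\subset X$ be a subspace of dimension at most $k$, and let $0<\rho\le1$. If a dyadic martingale $(\xi_i)_{i=0}^n$ in $B$ satisfies $\operatorname{dist}(\xi_n,E)\le\rho$ everywhere, then*
$$\mathbb E\sum_i\big(\|d\xi_i\|-\eta\big)^+\le\rho\,\Lambda\Big(\frac{\eta}{2\rho}\Big)+\frac{2k}{\eta}.$$

**Proof:** Let $e$ be a point of $E$ nearest to $\xi_n$. Put $e_i=\mathbb E(e\mid\mathcal F_i)$ and $\zeta_i=\xi_i-e_i$. Then $\|\zeta_i\|\le\rho$ and $\|e\|\le2$. Since $(t-\eta/2)^+\le t^2/(2\eta)$, we have
$$\big(\|d\xi_i\|-\eta\big)^+\le\big(\|d\zeta_i\|-\eta/2\big)^++\|de_i\|^2/(2\eta).$$
The first terms on the right have total expectation at most $\rho\Lambda(\eta/(2\rho))$. By John's theorem [2], $E$ has a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt k\,\|\cdot\|$. Orthogonality of martingale differences gives $\mathbb E\sum_i\|de_i\|^2\le\mathbb E|e|^2\le4k$. □

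### 4.2 A Subspace Game

Fix integers $D,k\ge1$ and put $w=D^{1-1/q}/24$. Consider a game with $D$ rounds. In each round the opponent names a subspace of $X$ of dimension at most $k$, and we answer with a functional in $B'$ which vanishes on it. We win if the sum of our functionals has norm greater than $w$.

The winning positions are defined by backward induction. Put $G_D=\{\psi\in X':\|\psi\|>w\}$. Let $G_{j-1}$ be the set of $\psi\in X'$ such that, for every subspace $E$ of dimension at most $k$, some $\varphi\in B'\cap E^\perp$ satisfies $\psi+\varphi\in G_j$.

**Proposition 4.4.** *If $2<q<+\infty$, then $0\in G_0$ for all $D$ and $k$.*

**Proof:** Suppose $0\notin G_0$. Choose $p\in(2,q)$ so close to $q$ that $D^{1-1/p}/23>w$. Define $\rho$ by $(2\rho)^p=1/(8D)$.

*Choice of a scale.* Put $\eta_i=(2\rho)^i$ and $b_i=\eta_i^{p-1}\Lambda(\eta_i)$. By Lemma 4.2 and the monotonicity of $\Lambda$, the sequence $(b_i)$ is unbounded. Hence there are arbitrarily large $i$ with $b_i\ge\max(1,b_{i-1})$. For such $i$, the number $\eta=\eta_i$ satisfies
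$$\Lambda(\eta)\ge\eta^{1-p},\qquad\rho\,\Lambda\Big(\frac\eta{2\rho}\Big)\le\rho(2\rho)^{p-1}\Lambda(\eta)=\frac{\Lambda(\eta)}{16D}.$$
Since $p>2$, we may take $i$ so large that also $2k/\eta+1\le\Lambda(\eta)/(16D)$. Then
$$\rho\,\Lambda\Big(\frac\eta{2\rho}\Big)+\frac{2k}\eta+1\le\frac{\Lambda(\eta)}{8D}.\tag{6}$$
Fix a dyadic martingale $(\xi_i)_{i=0}^n$ in $B$ with
$$\mathbb E\sum_i\big(\|d\xi_i\|-\eta\big)^+\ge\tfrac34\Lambda(\eta).\tag{7}$$

*A random play.* We construct stopping times $0=\tau_0\le\dots\le\tau_D\le n$ and $\mathcal F_{\tau_j}$-measurable functionals $\psi_j\notin G_j$, starting from $\psi_0=0$. Suppose that $\tau_{j-1}$ and $\psi_{j-1}$ are given. Since $\psi_{j-1}\notin G_{j-1}$, we can choose on each atom of $\mathcal F_{\tau_{j-1}}$ a subspace $E_j$ of dimension at most $k$ such that
$$\psi_{j-1}+\varphi\notin G_j\qquad\forall\varphi\in B'\cap E_j^\perp.$$
Let $\sigma_j$ be the first $i\ge\tau_{j-1}$ such that either $i=n$, or one of the two possible values of $\xi_{i+1}$ is at distance greater than $\rho$ from $E_j$. This is a stopping time. Put $\tau_j=\min(\sigma_j+1,n)$. On each atom of $\mathcal F_{\tau_j}$, choose by the Hahn–Banach theorem $\varphi_j\in B'\cap E_j^\perp$ with
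$$\varphi_j(\xi_{\tau_j})=\operatorname{dist}(\xi_{\tau_j},E_j),$$
and put $\psi_j=\psi_{j-1}+\varphi_j$.

*The play is usually long.* Condition on an atom of $\mathcal F_{\tau_{j-1}}$. The martingale run from $\tau_{j-1}$ and stopped at $\sigma_j$ is either constant or ends everywhere within distance $\rho$ of $E_j$. So Lemma 4.3 applies to it. The step from $\sigma_j$ to $\tau_j$ has norm at most 1. By (6), the steps between $\tau_{j-1}$ and $\tau_j$ contribute at most $\Lambda(\eta)/(8D)$ to the expectation in (7).

By the definition of $\Lambda$, applied conditionally on $\mathcal F_{\tau_D}$, the steps after $\tau_D$ contribute at most $\Lambda(\eta)\,\mathbb P(\tau_D<n)$. Thus $\frac34\le\frac18+\mathbb P(\tau_D<n)$, and consequently
$$\mathbb P(\sigma_j<n)\ge\mathbb P(\tau_D<n)\ge\tfrac12\qquad(j=1,\dots,D).$$

*The payoff.* On the event $\{\sigma_j<n\}$, given $\mathcal F_{\sigma_j}$, we have $\varphi_j(\xi_{\tau_j})>\rho$ with probability at least $\frac12$. Also $\varphi_j(\xi_{\tau_j})\ge0$ everywhere. Since $\varphi_j$ is $\mathcal F_{\tau_j}$-measurable, optional stopping gives
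$$\mathbb E\,\varphi_j(\xi_n)=\mathbb E\,\varphi_j(\xi_{\tau_j})\ge\rho/4.$$
But $\psi_D\notin G_D$ and $\xi_n\in B$, so that
$$w\ge\mathbb E\,\psi_D(\xi_n)\ge\frac{D\rho}4=\frac{D^{1-1/p}}{8\cdot8^{1/p}}\ge\frac{D^{1-1/p}}{23}>w.$$
This is a contradiction. □

**Proof of Theorem 4.1:**

a) Since $X$ is not superreflexive, James's theorem [8] gives, for every $n$, vectors $x_1,\dots,x_n\in B$ and functionals $x_1^*,\dots,x_n^*\in B'$ with $x_i^*(x_m)=\frac12$ for $i\le m$ and $x_i^*(x_m)=0$ for $i>m$. Take $n=M^D$ and assign these vectors to the leaves in lexicographic order. Let $\varphi_t$ be the functional whose index is that of the first leaf extending $t$. This is a triangular system of margin $\frac12$, with arbitrary height and width.

b) The points of a system of width 2, height $D$ and margin $\alpha$ form a dyadic martingale in $B$. Its steps have norm at least $\alpha/4$ by Lemma 3.3. Hence (5) gives
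$$h(\alpha)\le K(4/\alpha)^p\qquad\forall\alpha>0.\tag{8}$$

For the lower bound, suppose first that $q=2$. By Dvoretzky's theorem [2], $X$ has subspaces of every finite dimension carrying a Euclidean norm with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$. Take an orthonormal family $(e_t)$ indexed by the nodes. Put $y_s=D^{-1/2}\sum_je_{s|j}$, and let $\varphi_t\in B'$ extend $\frac12\langle\cdot,e_t\rangle$. This shows that $h(\frac12D^{-1/2})\ge D$. Hence $h(\alpha)\ge c\alpha^{-2}$ for small $\alpha$, which is at least the bound claimed.

Now let $q>2$. Fix $D$ and $M$, and apply Proposition 4.4 with $k=M^D$. Visit the nodes in depth-first lexicographic order. When a node $t$ of length $j$ is reached, the vectors $y_s$ with $s|j<t$ have already been chosen. By induction, the sum $\psi$ of the functionals attached to the proper initial segments of $t$ belongs to $G_{j-1}$. Choose $\varphi_t\in B'$ vanishing on those vectors, with $\psi+\varphi_t\in G_j$. When $t=s$ is a leaf, choose then $y_s\in B$ with
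$$\sum_{j=1}^D\varphi_{s|j}(y_s)>w.$$
We obtain a triangular system of height $D$ and width $M$.

Put $\alpha=w/(2D)=D^{-1/q}/48$. Let $a_j(s)$ be the largest number of the form $\alpha(3/2)^l$, with $l\ge0$ an integer, which does not exceed $\varphi_{s|j}(y_s)$. Put $a_j(s)=0$ if $\varphi_{s|j}(y_s)<\alpha$. Then
$$\sum_ja_j(s)\ge\tfrac23(w-D\alpha)=w/3.$$
The vector $(a_j(s))_j$ ranges in a finite set which does not depend on $M$. By (R) and the pigeonhole principle, some fixed vector $(\alpha_j)_j$ is its constant value on systems of every width. Condition (4) holds in these systems for each $j$ with $\alpha_j>0$.

For $t>0$, deleting the coordinates with $\alpha_j<t$ shows that
$$\#\{j:\alpha_j\ge t\}\le\min\big(h(t),h(\alpha)\big).$$
Integrate in $t$ and use (8). For every $\delta>0$ we get
$$\frac w3\le\sum_j\alpha_j\le\delta\,h(\alpha)+C\delta^{1-p}.$$
Choosing $\delta$ with $C\delta^{1-p}=w/6$ gives $h(\alpha)\ge c\,w^{p/(p-1)}$. Since $w=2\cdot48^{-q}\alpha^{1-q}$, this is the required bound for $\alpha=D^{-1/q}/48$, with a constant independent of $D$. It extends to all small $\alpha$ because $h$ is nonincreasing. □

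**Proof of Theorem 2.3:** Apply Theorem 4.1 to the hyperplane $Y$, which has the same admissible numbers as $X$. If $X$ is not superreflexive, then $h_Y(1/2)=+\infty$, and Proposition 3.5 with $\varepsilon=1/2000$ proves a).

If $X$ is superreflexive, Propositions 2.4 and 3.5 give, for every admissible $p$ and all small $\varepsilon$,
$$c\,\varepsilon^{-(q-1)p/(p-1)}\le N(\varepsilon)\le C\varepsilon^{-p},\qquad c\,\varepsilon^{1-(q-1)p/(p-1)}\le V(\varepsilon)\le C\varepsilon^{1-p}.$$
Let $p$ decrease to $q$, or take $p=q$ when $q$ is admissible. This proves b). □

## 5 An Application to Ultrapowers

A norm is *uniformly Kadec–Klee of power type* $p\ge1$ if there is $c>0$ with the following property. Whenever a weakly convergent sequence in its unit ball has mutual distances at least $\delta$, its limit has norm at most $1-c\delta^p$.

The best such power type can be smaller than the convexity exponent. For $2<r<\infty$, the space $(\sum_n\ell_r^n)_{\ell_2}$ is uniformly Kadec–Klee of power type 2, while its convexity exponent is $r$. Theorem 4.1 implies that this gap always closes in an ultrapower.

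**Theorem 5.1.** *Let $X$ be an infinite dimensional superreflexive real Banach space and $\mathcal U$ a free ultrafilter on $\mathbb N$. Then $q(X)$ is the infimum of the numbers $p$ for which the ultrapower $X_{\mathcal U}$ has an equivalent uniformly Kadec–Klee norm of power type $p$.*

**Proof:** Inequality (1) passes to $X_{\mathcal U}$. So $X_{\mathcal U}$ is reflexive, and every number admissible for $X$ is admissible for it. A norm with modulus of convexity of power type $p$ is uniformly Kadec–Klee of power type $p$, since the weak limit of a sequence is also that of the midpoints of its consecutive terms. Thus the infimum is at most $q(X)$.

Conversely, let $|\cdot|$ be a uniformly Kadec–Klee norm of power type $p$ on $X_{\mathcal U}$, with $|\cdot|\le\|\cdot\|\le\kappa|\cdot|$. Fix a small $\alpha>0$ and put $D=h(\alpha)$. Take the ultraproduct of systems of height $D$, margin $\alpha$ and width $M\to\infty$. It gives vectors $y_s$, $s\in\mathbb N^D$, in the unit ball of $X_{\mathcal U}$, and functionals $\varphi_t$ of norm at most 1, which satisfy (3) and $\varphi_{s|j}(y_s)\ge\alpha$.

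For shorter sequences $t$, including the empty one, define $y_t$ by backward induction as the weak limit of a subsequence of $(y_{(t,a)})_{a\in\mathbb N}$. Each $y_t$ lies in the closed convex hull of the $y_s$ with $s$ extending $t$. Hence, for $a<b$,
$$\varphi_{(t,b)}(y_{(t,a)})=0,\qquad\varphi_{(t,b)}(y_{(t,b)})\ge\alpha.$$
The vectors $y_{(t,a)}$ therefore have mutual $|\cdot|$-distances at least $\alpha/\kappa$. If they all satisfy $|y_{(t,a)}|\le r\le1$, then by scaling
$$|y_t|\le r\big(1-c(\alpha/(\kappa r))^p\big)\le r-c(\alpha/\kappa)^p.$$
After $D$ steps we find $h(\alpha)\le C\alpha^{-p}$. Since $h(\alpha)=\alpha^{-q(X)+o(1)}$ by Theorem 4.1, it follows that $p\ge q(X)$. □
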